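\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Al}{Al}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\title{Weight Decay Aligns the Latent Spaces\\ of Nonlinear Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoencoders often turn a semantic shift, such as the effect of a drug, into a translation of the latent space, and this is used to impute unseen data by vector arithmetic. We prove that weight decay alone can produce such alignment in wide one-hidden-layer (leaky) ReLU autoencoders, without labels, a bottleneck, or a data-dependent initialization. On every dataset, a minimum-norm encoder is either an isometry or favors directions of high variance, and for affinely independent data we determine which case occurs. For a model of cell types and drugs with random interactions, we compute the limiting cosine similarity of latent drug signatures exactly and find a sharp threshold for alignment. For a nonlinear generative model, we prove that latent arithmetic imputes unseen combinations with vanishing relative error, while every linear autoencoder has error bounded away from zero. Our results concern minimizers of the training objective.
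\end{abstract}

\section{Introduction}

A drug changes gene expression differently in different cell types. Yet after an autoencoder is trained on unlabeled expression profiles, these changes can become nearly parallel in its latent space \cite{scGen,Belyaeva}. This suggests a way to predict the response of a new cell type: encode it, add the latent effect measured in another cell type, and decode.

Jain, Radhakrishnan and Uhler \cite{JRU} proposed that such alignment comes from stretching along the top singular vectors of the data. They established stretching for linear autoencoders, and for ReLU autoencoders on two data points. In both cases the encoder is initialized using the data's second moment matrix, so it stretches before training begins. Moreover, a linear autoencoder with exact reconstruction gives the same imputations as arithmetic in the input space. Two questions therefore remain. Why should a nonlinear autoencoder prefer an aligned latent space when it is wide enough to copy its input? And why should latent arithmetic recover effects that are specific to the new cell type?

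We show that one mechanism answers both. An autoencoder can copy the non-additive part of the data through its hidden layer, or it can suppress that part in the encoder and recompute it with the activation function. The second option can require much smaller weights. Our contributions are as follows.

\begin{enumerate}
\item We prove that on every dataset, the minimum-norm autoencoder has a non-expansive decoder. This yields a stretching theorem and an alignment bound with no distributional assumptions (Theorems \ref{thm:stretch} and \ref{thm:align}). It also yields data that nonlinear autoencoders align, but that no stretching along top singular vectors can align.
\item We compute the limiting alignment for balanced tables of cell types and drugs (Theorem \ref{thm:law}). For the ReLU, the latent cosine similarity of drug signatures tends to
\[
1-\Big(\frac{r}{1-r}\Big)^2\ \text{ if } r<\tfrac12,\qquad 0\ \text{ if } r\ge\tfrac12,
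\]
where $r$ measures the strength of the interactions. This holds even when the cosine similarity in the input space tends to zero.
\item We prove that latent arithmetic generalizes (Theorems \ref{thm:impute} and \ref{thm:gen}). In a nonlinear generative model with $2^k$ combinations of attributes, polynomially many unlabeled samples and width linear in the input dimension give vanishing relative imputation error. No autoencoder with an affine decoder achieves this.
\end{enumerate}

\section{Related Work}

The closest work is \cite{JRU}. We take from it, and from \cite{Belyaeva}, the architecture, the use of pre-activations as the latent space, and cosine similarity as the measure of alignment. Linear autoencoders with weight decay are analyzed in \cite{Kunin}. They can suppress a direction only by failing to reconstruct it. Analyses of shallow nonlinear autoencoders \cite{Nguyen,Refinetti,Shevchenko,Mendes} address reconstruction error and the recovery of principal or planted directions. An alignment of first-layer weights with principal components under random labels is studied in \cite{Maennel}.

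Parallel semantic directions have been derived in other settings: from spectral embeddings of word co-occurrences \cite{Korchinski}, and in regularized networks supervised with the underlying factors \cite{WJF}. The extrapolation guarantees of \cite{Kugelgen} use perturbation labels, and the source recovery result for autoencoders in \cite{Dorrell} assumes linear mixing. Here the mixing is nonlinear and the network sees no labels. Since additive baselines remain competitive in benchmarks \cite{Ahlmann}, it is useful to know when latent arithmetic provably improves on them.

We use the standard description of weight decay as a cost on hidden units, including the test of optimality by adding one unit \cite{Neyshabur,Bach,Savarese}. Minimum-norm denoisers are characterized in \cite{Zeno} for networks with an unpenalized skip connection, which makes noiseless autoencoding trivial. Thresholds for recovering planted linear models in regression appear in \cite{WHCP}. Our lower bounds use the classical fact that contractions decrease Dirichlet forms \cite{BD}.

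\section{Measuring Alignment in Tables of Data}

A \emph{table} is a family $x_{cp}\in\RR^d$ indexed by cell types $c\in[N]$ and perturbations $p\in[M]$. The indices could equally be word stems and inflections. Unless stated otherwise, $\EE$ averages over independent uniform indices $c,c',p,p'$. We write $\|\cdot\|$ for Euclidean and operator norms. Every table decomposes uniquely as
\[
x_{cp}=\bar x+u_c+v_p+w_{cp},
\]
where $u$ and $v$ have mean zero and the \emph{interaction} $w$ has zero row and column means. Let $\Gamma=\EE[w_{cp}w_{cp}^T]$. The \emph{signatures} of one change of treatment in two cell types are
\[
q=x_{cp'}-x_{cp},\qquad q'=x_{c'p'}-x_{c'p}.
\]

\begin{definition}[Alignment and Latent Arithmetic]
The \textbf{alignment} of an encoder $\enc(x)=Bx+b$ is
\[
\Al(B)=\frac{\EE\langle Bq,Bq'\rangle}{\EE\|Bq\|^2}.
\]
Given an encoder and a decoder, \textbf{latent arithmetic} predicts $x_{c'p'}$ by
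\[
\hat x=\dec\big(\enc(x_{c'p})+\enc(x_{cp'})-\enc(x_{cp})\big).
\]
\end{definition}

Thus $\Al(B)$ is the cosine similarity of $Bq$ and $Bq'$, each concatenated over all choices of indices. Both notions are governed by the interaction (proof in Appendix \ref{app:table}).

\begin{lemma}\label{lem:table}
For every table, $\EE[(q-q')(q-q')^T]=4\Gamma$ and
\[
\EE\|Bq\|^2=2\EE\|Bv\|^2+2\EE\|Bw\|^2,\qquad 1-\Al(B)=\frac{2\tr(B\Gamma B^T)}{\EE\|Bq\|^2}.
\]
If $\|x_{cp}\|\le\rho$ for all $c,p$ and the decoder is affine, then $\EE\|\hat x-x_{c'p'}\|\ge\tr\Gamma/(4\rho)$ for every encoder.
\end{lemma}

\section{Weight Decay Leads to Stretching and Alignment}

We first show that optimal decoders cannot expand distances. We then deduce that optimal encoders stretch, and bound the resulting alignment.

\subsection{Autoencoder Preliminaries}

Fix $\alpha\in[0,1)$ and let $\phi(t)=\max(t,\alpha t)$. An autoencoder of width $h$ is $f=\dec\circ\enc$, where
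\[
\enc(x)=Bx+b,\qquad \dec(y)=A\phi(y)+a,\qquad A\in\RR^{d\times h},\ B\in\RR^{h\times d}.
\]

\begin{definition}[Optimal Autoencoder]
For data $x_1,\dots,x_n$ and weight decay $\lambda>0$, let
\[
\LL_\lambda=\frac1{2\lambda n}\sum_{i=1}^n\|x_i-f(x_i)\|^2+\frac12\big(\|A\|_F^2+\|B\|_F^2\big).
\]
For $\lambda=0$, replace the first term by the constraints $f(x_i)=x_i$. Let $R_\lambda$ be the infimum of $\LL_\lambda$ over all parameters and widths. An autoencoder attaining $R_\lambda$ is \textbf{optimal}. When $\lambda=0$ we call it a \textbf{minimum-norm} autoencoder.
\end{definition}

Optimal autoencoders exist at every width $h>nd$, and copying the input shows that $R_\lambda\le d$ (Appendix \ref{app:decoder}). We write $\bar X$ for the centered $d\times n$ data matrix and $\Sigma=\frac1n\bar X\bar X^T$ for the covariance.

\begin{lemma}\label{lem:decoder}
(a) If $\LL_\lambda\le R_\lambda+\varepsilon$, then $\|A\|\le1+\sqrt{2\varepsilon}$. In particular, optimal decoders are $1$-Lipschitz.

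(b) If $\lambda>0$ and $f$ minimizes $\LL_\lambda$ at a fixed width $h\ge d$, with value $J$, then $\|A\|\le2+\frac Jh\sqrt{\|\Sigma\|/\lambda}$.
\end{lemma}

The proof is in Appendix \ref{app:decoder}. If the decoder expands some direction, then it is cheaper to copy part of that direction through one new unit.

\subsection{Stretching on Arbitrary Datasets}

Projecting the rows of $B$ and the columns of $A$ onto the span of the centered data, and adjusting the biases, does not increase the objective. So in the next theorem we may assume that this span is $\RR^d$ (proof in Appendix \ref{app:stretch}).

\begin{theorem}\label{thm:stretch}
Every minimum-norm autoencoder has the following properties.
\begin{enumerate}
\item $\|B(x_i-x_j)\|\ge\|x_i-x_j\|$ for all $i,j$, while $\|B\|_F^2=R_0\le d$.
\item Either $B^TB=I$, or
\begin{equation}\label{eq:stretch}
\frac{\tr(B\Sigma B^T)}{\|B\|_F^2}>\frac{\tr\Sigma}{R_0}\ge\frac{\tr\Sigma}{d}.
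\end{equation}
\item Suppose the data are affinely independent, and let $L$ be the pseudoinverse of $\bar X^T\bar X$. Then $B^TB=I$ if and only if $L_{ij}\le0$ for all $i\ne j$.
\end{enumerate}
\end{theorem}

\textbf{Remarks.} The left side of \eqref{eq:stretch} averages the eigenvalues of $\Sigma$, weighting each by the squared stretch of its eigenvector. So the stretching proposed in \cite{JRU} holds on average whenever the encoder distorts the data at all.

The condition in part 3 says that the data simplex has no obtuse dihedral angle \cite{Fiedler}. It also has a reading in terms of analogies. The best affine approximation of $x_i$ by the other points gives $x_j$ the weight $-L_{ij}/L_{ii}$. Hence the encoder stretches exactly when some point is best approximated by a formula with a minus sign, as in queen $\approx$ king $-$ man $+$ woman.

\subsection{Aligning Arbitrary Tables}

The encoder cannot shorten any signature, but its squared norm is only $R_0$. It must therefore shrink interactions that are spread over many more than $R_0$ directions (proofs in Appendix \ref{app:align}).

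\begin{theorem}\label{thm:align}
Consider any table with $\Gamma\neq0$, and let $m=\tr\Gamma/\|\Gamma\|$. Every minimum-norm autoencoder of its unlabeled entries satisfies
\[
1-\Al(B)\le\frac{R_0}m\big(1-\Al(I)\big),\qquad
\EE\|\hat x-x_{c'p'}\|^2\le\frac{R_0}m\,\EE\|x_{c'p}+q-x_{c'p'}\|^2.
\]
\end{theorem}

Thus both the misalignment and the error of arithmetic are at most $R_0/m$ times their values in the input space. The next example shows that this goes beyond stretching along top singular vectors. In it, the drug effects are small compared with the differences between cell types.

\begin{corollary}\label{cor:spectral}
For $c,p\in\{\pm1\}^k$, let $y=c+p/k$ and $x_{cp}=\big(c,\ p/k,\ k^{-1/4}(y_iy_j)_{i<j}\big)$. If $B^TB=g(\Sigma)$ for a positive nondecreasing function $g$, then $\Al(B)=O(k^{-1/2})$. In contrast, every minimum-norm autoencoder has $\Al(B)=1-O(k^{-1/4})$.
\end{corollary}

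\section{Quantifying Alignment in Balanced Tables}

We now compute the alignment exactly when the interactions are isotropic. Let $P_1,P_2,P_3$ be the orthogonal projections that send a scalar $N\times M$ table to its parts $u,v,w$. We call a table \emph{balanced} if
\[
\tfrac1{NM}\bar X^T\bar X=s_1P_1+s_2P_2+P_3\qquad\text{for some } s_1,s_2>0.
\]
Equivalently, $u,v,w$ span orthogonal subspaces of dimensions $N-1$, $M-1$ and $m=(N-1)(M-1)$, on which $\Sigma$ has eigenvalues $s_1$, $s_2$ and $1$. The last eigenvalue only fixes the scale. The input alignment is $\Al(I)=s_2/(s_2+N-1)$.

\begin{theorem}\label{thm:law}
Fix $\lambda\in[0,1)$. Consider balanced tables with $N,M\to\infty$ and $1/s_i\to r_i<\infty$. Put $r=r_1+r_2$, and assume that $r_2>0$ or $r=0$. Define
\[
\tau=\frac{1+\alpha}{1-\alpha}\cdot\frac r{1-r}\ \text{ if } r<\frac{1-\alpha}2,\qquad \tau=1\ \text{ otherwise}.
\]
Then every sequence of autoencoders with $\LL_\lambda\le R_\lambda+o(NM)$ satisfies
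\[
\Al(B)\longrightarrow1-\tau^2 .
\]
If $r_1,r_2>0$, the latent variances $\EE\|Bu\|^2$, $\EE\|Bv\|^2$, $\EE\|Bw\|^2$ are asymptotically in the ratio $(1-\tau^2):(1-\tau^2):\tau^2$. Moreover,
\[
\frac{R_0}{NM}\longrightarrow\frac{2\sqrt{r+(1-r)\tau^2}}{1-\alpha+(1+\alpha)\tau}.
\]
\end{theorem}

The proof is in Appendix \ref{app:law}. It bounds how much interaction a hidden unit can create from its input. The bound is attained asymptotically by units that detect a set of cell types together with a set of drugs.

\textbf{Remarks.} When $r_2>0$, the input alignment tends to zero, but the latent alignment has a positive limit exactly when $r<(1-\alpha)/2$. This range vanishes as the activation becomes linear. Within it, the mean squared stretch of the drug subspace exceeds that of the interaction subspace by a factor asymptotic to $Nr_2(1-\tau^2)/\tau^2$.

Stretching begins before alignment does. For entries in different rows and columns, $L_{ij}=(1-1/s_1-1/s_2)/(NM)^2$. So by Theorem \ref{thm:stretch}, minimum-norm encoders already stretch when $r<1$.

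Because Theorem \ref{thm:law} covers near-minimizers, it transfers to random data (proof in Appendix \ref{app:random}).

\begin{corollary}\label{cor:random}
Let $x_{cp}=\sigma_1\xi_c+\sigma_2\xi'_p+\xi''_{cp}$, where the vectors $\xi_c,\xi'_p,\xi''_{cp}$ are independent $\mathcal N(0,I_d/d)$. Suppose that $N,M,d/(NM)\to\infty$ and
\[
\frac1{1+M\sigma_1^2}\to r_1,\qquad\frac1{1+N\sigma_2^2}\to r_2,
\]
with $r_2>0$ or $r_1=r_2=0$. Then minimum-norm autoencoders satisfy $\Al(B)\to1-\tau^2$ in probability. In particular, $\Al(B)\to1$ for any fixed $\sigma_1,\sigma_2>0$, however small.
\end{corollary}

\section{Applications to Imputation}

So far the autoencoder has been trained on the whole table. We now train it on $n$ unlabeled entries drawn independently and uniformly, and evaluate it on the whole table. In this section $\Sigma$ and $\Gamma$ refer to the whole table.

\subsection{Imputation in Arbitrary Tables}

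\begin{theorem}\label{thm:impute}
Let $\|x_{cp}\|\le\rho$, $h\ge d$ and $\lambda>0$. Suppose some autoencoder of width $h$ has $\LL_\lambda\le J$ on the whole table, where $J\ge1$. Put
\[
\varepsilon=\sqrt{\lambda J}+\rho J\sqrt{d/n},\qquad
\Lambda=1+\frac Jh\sqrt{\frac{\|\Sigma\|+\rho^2/\sqrt n}{\lambda}}.
\]
With probability at least $1-\delta$, every minimizer of $\LL_\lambda$ at width $h$ on the sample satisfies $\|B\|_F^2\le CJ$, $\|A\|\le C\Lambda$, $\EE\|x_{cp}-f(x_{cp})\|\le C\varepsilon$, and
\[
\EE\|\hat x-x_{c'p'}\|\le C\Big(\varepsilon+\Lambda\sqrt{J\|\Gamma\|}\Big).
\]
The constant $C$ depends only on $\delta$.
\end{theorem}

The proof is in Appendix \ref{app:impute}.

\subsection{Separating Nonlinear from Linear Autoencoders}

We apply this to a version of the hidden manifold model \cite{Goldt}. Let $k$ be even, and describe cell types and perturbations by attributes $c,p\in\{\pm1\}^{k/2}$. With $z=(c,p)$, set
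\[
x_{cp}=W\psi(Vz).
\]
Here $V\in\RR^{d\times k}$ has independent uniform entries $\pm k^{-1/2}$, and $W$ is any $d\times d$ matrix with $\|W\|,\|W^{-1}\|\le K$ for a fixed $K$. The function $\psi$ is fixed, continuous and piecewise linear with $\ell$ pieces, and acts entrywise. We assume that $\psi$ is not affine and that $\EE[g\psi(g)]\ne0$ for $g\sim\mathcal N(0,1)$. Monotone threshold and saturating responses qualify. The autoencoder is given none of $W,V,\psi,z$.

\begin{theorem}\label{thm:gen}
Let $k\to\infty$ with $k\log^2k\ll d\ll k^3$ and $n\gg kd^2$. Take $\lambda=1$ and any width $h\ge\ell d$. Fix $\delta>0$. For large $k$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item Every minimizer of $\LL_1$ at width $h$ on the sample has $\Al(B)=1-o(1)$ and
\[
\frac{\EE\|\hat x-x_{c'p'}\|}{\sqrt d}\le C\left[\Big(\frac{k\log^2d}{d}\Big)^{1/4}+\Big(\frac d{k^3}\Big)^{1/4}+\Big(\frac{kd^2}n\Big)^{1/2}\right]=o(1).
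\]
\item The input space has $\Al(I)\le1-1/C$, and every autoencoder with an affine decoder has $\EE\|\hat x-x_{c'p'}\|\ge\sqrt d/C$.
\end{enumerate}
The constant $C$ depends only on $\psi,\alpha,K,\delta$.
\end{theorem}

\textbf{Remarks.} The proof is in Appendix \ref{app:gen}. The table has $2^k$ entries, so for polynomial $n$ almost every target combination is absent from the training set. Part 2 covers linear autoencoders of any width, initialization and regularization.

\section{Conclusion}

We showed that weight decay leads nonlinear autoencoders to suppress interactions in the encoder and rebuild them in the decoder. This gives stretching on arbitrary data, an exact alignment law with a sharp threshold, and imputation that linear autoencoders cannot achieve.

Our theorems describe global minimizers, and in Theorem \ref{thm:law} near-minimizers, with unpenalized biases. They do not show that gradient descent reaches these solutions, and they do not cover training without weight decay. Both are natural next steps. Another is to treat deep encoders, which could align factors that cannot be read linearly from the input.

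\appendix

\section{Proof of Lemma \ref{lem:table}: Alignment in Tables}\label{app:table}

\begin{proof}
The six vectors $v_p,v_{p'},w_{cp},w_{cp'},w_{c'p},w_{c'p'}$ have zero cross-covariances. Indeed, in each pair one vector has mean zero in an index on which the other does not depend. Since
\[
q=v_{p'}-v_p+w_{cp'}-w_{cp},\qquad q'=v_{p'}-v_p+w_{c'p'}-w_{c'p},
\]
we get $\EE\langle Bq,Bq'\rangle=2\EE\|Bv\|^2$ and the stated identities.

If the decoder is affine, then $\hat x=f(x_{c'p})+f(x_{cp'})-f(x_{cp})$ with $f=\dec\circ\enc$. Each term omits $c'$ or $p'$, so $\EE\langle\hat x,w_{c'p'}\rangle=0$. As $\|w_{c'p'}\|\le4\rho$,
\[
\tr\Gamma=\EE\langle x_{c'p'}-\hat x,w_{c'p'}\rangle\le4\rho\,\EE\|x_{c'p'}-\hat x\|.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:decoder}: Non-expansive Decoders}\label{app:decoder}

Let $A_j$ and $B_j$ be the $j$th column of $A$ and row of $B$. Call $\omega_j=\|A_j\|\|B_j\|$ the \emph{cost} of unit $j$. We use three standard facts throughout.

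\textbf{Rescaling.} Since $\phi$ is positively homogeneous, we can rescale the units so that the penalty equals the total cost $\sum_j\omega_j\le\|A\|_F\|B\|_F$. Constant units are absorbed into $a$. Any minimizer at a fixed width therefore has $\|A_j\|=\|B_j\|$ for all $j$.

\textbf{Affine units.} A unit with a large bias is affine on the data. So a linear map can be implemented with one unit per singular value, at total cost equal to its nuclear norm. In particular, the identity costs $d$.

\textbf{Normal form.} On the ball $\|x\|\le\rho$, every network can be written as
\begin{equation}\label{eq:normal}
f(x)=a'+\sum_j\omega_j\gamma_j\phi(\langle\beta_j,x\rangle+t_j),\qquad\|\gamma_j\|=\|\beta_j\|=1,\quad|t_j|\le\rho,
\end{equation}
because clipping $t_j$ to $[-\rho,\rho]$ changes a unit by a constant on that ball. By compactness, the objective attains its minimum at every width $h\ge d$. By Carath\'eodory's theorem in $\RR^{d\times n}$, any network can be replaced by one with $nd+1$ units, the same outputs on the data and the same cost. So $R_\lambda$ is attained for $h>nd$.

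\begin{proof}[Proof of Lemma \ref{lem:decoder}]
(a) Suppose $\sigma=\|A\|>1$. Let $e$ be a top left singular vector of $A$, put $t=1-\sigma^{-2}$, and consider
\[
\tilde f(x)=(I-tee^T)f(x)+tee^Tx .
\]
Its residual is $(I-tee^T)(x-f(x))$, which is no longer than that of $f$. We implement $\tilde f$ by replacing $A$ with $(I-tee^T)A$ and adding one affine unit of cost $t$. The first change lowers $\|A\|_F^2$ by $\sigma^2-\sigma^{-2}$. So one extra unit lowers the objective by at least
\begin{equation}\label{eq:gain}
\tfrac12(\sigma^2-\sigma^{-2})-t=\tfrac12(\sigma-\sigma^{-1})^2\ge\tfrac12(\sigma-1)^2 .
\end{equation}
This is at most $\varepsilon$, which proves (a).

(b) Since $J\le d\le h$, some unit $j$ has cost $\omega\le J/h\le1$. For $s\le1$, let $f_s$ be obtained by multiplying $(A_j,B_j,b_j)$ by $\sqrt{1-s}$ and adjusting $a$ to preserve the mean output. The objective of $f_s$ is a polynomial of degree at most two in $s$, minimized at $s=0$. Its $s^2$ coefficient is $\omega/(2\lambda)$ times the variance of the unit's activation, and this variance is at most $\omega\|\Sigma\|$. Hence $f_1$ has objective at most $J+\omega^2\|\Sigma\|/(2\lambda)$.

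The network $f_1$ uses only $h-1$ units, and $J$ is the minimum at width $h$. So \eqref{eq:gain} shows that its decoder matrix has norm at most $1+\omega\sqrt{\|\Sigma\|/\lambda}$. Restoring column $j$ adds at most $\sqrt\omega\le1$.
\end{proof}

\section{Proof of Theorem \ref{thm:stretch}: Stretching on Arbitrary Datasets}\label{app:stretch}

\begin{proof}
Let $y_i=Bx_i+b$. By exact reconstruction and Lemma \ref{lem:decoder}(a),
\begin{equation}\label{eq:chain}
\|x_i-x_j\|\le\|\phi(y_i)-\phi(y_j)\|\le\|B(x_i-x_j)\|.
\end{equation}
Rescaling gives $\|A\|_F^2=\|B\|_F^2=R_0\le d$. This proves part 1.

If $B$ preserves all pairwise distances, then it preserves the centered Gram matrix, so $B^TB=I$. Otherwise, averaging the square of \eqref{eq:chain} over $i,j$ gives $\tr(B\Sigma B^T)>\tr\Sigma$. This proves part 2.

For part 3, affine independence gives
\[
\ker L=\RR\mathbf1,\qquad\bar XL\bar X^T=I,\qquad\bar X^T\bar XL=I-\tfrac1n\mathbf1\mathbf1^T .
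\]
Suppose first that $\mu_{ij}=-L_{ij}\ge0$ for all $i\ne j$. Then $L$ is the Laplacian of a connected graph with edge weights $\mu_{ij}$, and $\sum_{i<j}\mu_{ij}(x_i-x_j)(x_i-x_j)^T=I$. Summing the square of \eqref{eq:chain} with these weights gives $d\le\|B\|_F^2\le d$. So \eqref{eq:chain} holds with equality on every edge.

Now $|\phi(s)-\phi(t)|=|s-t|$ only if $s=t$ or $s,t\ge0$. By connectivity, a unit whose pre-activation is negative at one data point is constant on the data, and so has zero encoder weights. All other units are affine with slope one on the data. Therefore $AB=I$, and $\|A-B^T\|_F^2=2d-2\tr(AB)=0$. Thus $B^TB=I$.

Conversely, suppose $L_{ij}>0$ for some $i\ne j$. For $\theta>0$, define
\[
Z=e_i-\theta e_j,\qquad Y=\phi(Z)=e_i-\alpha\theta e_j,\qquad\beta=\bar XLZ,\qquad\gamma=\bar XLY .
\]
Up to additive constants, $\langle\beta,x_l\rangle=Z_l$ and $\langle\gamma,x_l\rangle=Y_l$ for all $l$. For small $\theta$,
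\[
\|\gamma\|^2-\|\beta\|^2=Y^TLY-Z^TLZ=2(1-\alpha)\theta L_{ij}-(1-\alpha^2)\theta^2L_{jj}>0 .
\]
A unit with encoder weights $\beta$ and decoder weights $\gamma/\|\gamma\|^2$ thus reconstructs the component of the data along $\gamma$ at cost $\|\beta\|/\|\gamma\|<1$. Affine units reconstruct the rest at cost $d-1$. So $\|B\|_F^2=R_0<d$, and $B^TB\ne I$.
\end{proof}

For the remark after the theorem, note that $\bar XLe_i/L_{ii}=x_i-\sum_{j\ne i}(-L_{ij}/L_{ii})x_j$. The weights sum to one, and this vector is orthogonal to $x_j-x_l$ for all $j,l\ne i$.

\section{Proofs of Theorem \ref{thm:align} and Corollary \ref{cor:spectral}: Aligning Tables}\label{app:align}

\begin{proof}[Proof of Theorem \ref{thm:align}]
We have $\tr(B\Gamma B^T)\le\|B\|_F^2\|\Gamma\|=(R_0/m)\tr\Gamma$, and $\|Bq\|\ge\|q\|$ by \eqref{eq:chain}. Lemma \ref{lem:table} gives the first bound. Since the encoder is affine, $\hat x=f(x_{c'p'}+q-q')$. Hence, for any autoencoder,
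\begin{equation}\label{eq:arith}
\EE\|\hat x-f(x_{c'p'})\|^2\le\|A\|^2\,\EE\|B(q-q')\|^2\le4\|A\|^2\|B\|_F^2\|\Gamma\|.
\end{equation}
The second bound follows, because $f(x_{c'p'})=x_{c'p'}$, $\|A\|\le1$ and $\EE\|q-q'\|^2=4\tr\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectral}]
Put $\epsilon=1/k$ and $\eta=k^{-1/4}$. The covariance is diagonal, with values $1$, $\epsilon^2$ and $\eta^2(1+\epsilon^2)^2$ on the three blocks. Also
\[
v_p=\big(0,\ \epsilon p,\ \eta\epsilon^2(p_ip_j)_{i<j}\big),\qquad w_{cp}=\big(0,\ 0,\ \eta\epsilon(c_ip_j+c_jp_i)_{i<j}\big).
\]
So $\Gamma=2\eta^2\epsilon^2I$ on the third block, and $m=\binom k2$. A nondecreasing $g$ weights the second block no more than the third. Therefore
\[
\Al(B)\le\frac{\EE\|Bv\|^2}{\EE\|Bw\|^2}\le\frac{\epsilon^2k+\eta^2\epsilon^4m}{2\eta^2\epsilon^2m}=O(k^{-1/2}).
\]

To bound $R_0$, write $4y_iy_j=(y_i+y_j)^2-(y_i-y_j)^2$. Each $y_i\pm y_j$ is a linear function of $x$ of norm $2$, taking finitely many values in $[-4,4]$. The piecewise linear interpolant of $t^2$ at these values is convex with slopes in $[-8,8]$. Since $\max(t,0)=(\phi(t)-\alpha t)/(1-\alpha)$, it can be implemented at cost $O(1)$. Copying the first two blocks then gives $R_0\le2k+O(\eta m)$, and Theorem \ref{thm:align} applies.
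\end{proof}

\section{Proof of Theorem \ref{thm:law}: Exact Alignment in Balanced Tables}\label{app:law}

\begin{proof}
For scalar tables we use the norm $\|Z\|^2=\EE Z(c,p)^2$. By balancedness, every scalar table $Z$ is the pre-activation of some unit, and the smallest encoder weight vector $\beta$ that produces it has
\begin{equation}\label{eq:enc}
\|\beta\|^2=\|P_1Z\|^2/s_1+\|P_2Z\|^2/s_2+\|P_3Z\|^2 .
\end{equation}
Also $\Gamma$ is an orthogonal projection of rank $m$. For $t\in[0,1]$, define
\[
\chi(t)=\frac{1-\alpha}2+\frac{1+\alpha}2t,\qquad G(t)=\frac{r(1-t^2)+t^2}{\chi(t)^2}.
\]
Then $G'(t)=[(1-\alpha)(1-r)t-(1+\alpha)r]/\chi(t)^3$. So $\tau$ is the unique minimizer of $G$ on $[0,1]$, and $Q_*=\sqrt{G(\tau)}\le\sqrt{G(1)}=1$. For $\lambda>0$, let
\[
H(Q)=\min_{\kappa\in\RR}\Big\{\frac{(1-\kappa)^2}{2\lambda}+|\kappa|Q\Big\}.
\]
This equals $Q-\lambda Q^2/2$ for $Q\le1/\lambda$, and $1/(2\lambda)$ for larger $Q$, including $Q=\infty$. For $\lambda=0$ we require $\kappa=1$, so that $H(Q)=Q$. Since $\lambda<1$, we have $H(Q)>H(Q_*)$ whenever $Q>Q_*$.

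\medskip\noindent\textbf{Step 1: Generating the interactions.} We claim that some network maps $x_{cp}$ to $w_{cp}$ at cost $m(Q_*+o(1))$. If $\tau=1$, affine units suffice. Otherwise put $\theta=(1-\tau)/(1+\tau)\in(0,1]$. Let $S\subset[N]$ and $T\subset[M]$ be independent uniform subsets of fixed sizes $\pi_1N$ and $\pi_2M$, where $\pi_1,\pi_2\to\theta/(1+\theta)$. For each possible pair $(S,T)$ we use one unit, with pre-activation and activation
\[
Z_{ST}=\mathbf1_{S\times T}-\theta\mathbf1_{S^c\times T^c},\qquad
Y_{ST}=\mathbf1_{S\times T}-\alpha\theta\mathbf1_{S^c\times T^c}.
\]
Let $g_S(c)$ and $g'_T(p)$ be the indicators of $S$ and $T$, standardized to mean zero and variance one. Put $\nu^2=\pi_1(1-\pi_1)\pi_2(1-\pi_2)$. Then
\begin{gather*}
P_3Z_{ST}=(1-\theta)\nu\,g_Sg'_T,\qquad P_3Y_{ST}=(1-\alpha\theta)\nu\,g_Sg'_T,\\
\|P_1Z_{ST}\|^2=\pi_1(1-\pi_1)\big(\pi_2+\theta(1-\pi_2)\big)^2=\nu^2(4\theta+o(1)),
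\end{gather*}
and likewise $\|P_2Z_{ST}\|^2=\nu^2(4\theta+o(1))$. By \eqref{eq:enc}, the unit's encoder weights have norm $\nu\sqrt{4\theta r+(1-\theta)^2+o(1)}$.

Let $\gamma_{ST}=\EE_{c,p}[w_{cp}g_S(c)g'_T(p)]$, which is a unit vector by balancedness. By symmetry, $\EE_Sg_S=0$, and $\EE_S[\langle g,g_S\rangle g_S]=g/(N-1)$ for every mean-zero function $g$ on $[N]$. The analogous identities hold for $T$. The table $Y_{ST}-P_3Y_{ST}$ is a combination of $1$, $g_S$ and $g'_T$ whose coefficients do not depend on $S,T$. Its product with $\gamma_{ST}$ therefore averages to zero, and
\[
\EE_{S,T}\big[\gamma_{ST}Y_{ST}(c,p)\big]=\frac{(1-\alpha\theta)\nu}{m}\,w_{cp}.
\]
This represents $w$ at cost
\[
m\,\frac{\sqrt{4\theta r+(1-\theta)^2+o(1)}}{1-\alpha\theta}=m(Q_*+o(1)),
\]
where we used $\tau=\frac{1-\theta}{1+\theta}$, $1-\tau^2=\frac{4\theta}{(1+\theta)^2}$ and $\chi(\tau)=\frac{1-\alpha\theta}{1+\theta}$. This proves the claim.

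Affine units produce $u+v$ at cost $N+M-2=o(m)$. Taking the output $\bar x+u+v+\kappa w$ with the best $\kappa$ gives
\begin{equation}\label{eq:upper}
R_\lambda\le m\big(H(Q_*)+o(1)\big).
\end{equation}

\noindent\textbf{Step 2: A lower bound on the objective.} Take any autoencoder, with pre-activations $Z_j$ and activations $Y_j=\phi(Z_j)$. Put
\[
z_i=\sum_j\|P_iZ_j\|^2,\qquad y=\sum_j\|P_3Y_j\|^2,\qquad Q=\|B\|_F/\sqrt y,
\]
with $Q=\infty$ if $y=0$. Note that $z_1,z_2,z_3$ are the latent variances of $u,v,w$. Define $\kappa$ by $\kappa m=\EE\langle f(x),w\rangle$. The scalar table $\langle A_j,w\rangle$ lies in the range of $P_3$ and has norm at most $\|A_j\|$. So
\[
|\kappa|m\le\sum_j\|A_j\|\,\|P_3Y_j\|\le\|A\|_F\sqrt y .
\]
Since $\EE\langle x-f(x),w\rangle=(1-\kappa)m$ and $\EE\|w\|^2=m$, Cauchy--Schwarz gives $\EE\|x-f(x)\|^2\ge(1-\kappa)^2m$. The penalty is at least $\|A\|_F\|B\|_F$. Together these bounds give
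\begin{equation}\label{eq:lower}
\LL_\lambda\ge mH(Q).
\end{equation}

\noindent\textbf{Step 3: How much interaction a unit can create.} For every scalar table $Z$,
\[
\|P_1Z\|^2+\|P_3Z\|^2=\tfrac12\EE\big(Z(c,p)-Z(c',p)\big)^2 .
\]
The right side does not increase when $Z$ is replaced by $|Z|$. The same holds with rows and columns exchanged. Hence
\[
\big\|P_3|Z|\big\|^2\le\|P_3Z\|^2+\|P_iZ\|^2\qquad(i=1,2).
\]
Let $\zeta=\min(z_1,z_2)$. Since $\phi(Z)=\frac{1+\alpha}2Z+\frac{1-\alpha}2|Z|$, summing over units and using the triangle inequality gives
\[
\sqrt y\le\tfrac{1+\alpha}2\sqrt{z_3}+\tfrac{1-\alpha}2\sqrt{z_3+\zeta}.
\]
If $y>0$, put $t=\sqrt{z_3/(z_3+\zeta)}$, so that $y\le\chi(t)^2(z_3+\zeta)$. By \eqref{eq:enc}, $\|B\|_F^2\ge z_1/s_1+z_2/s_2+z_3$. Using $\frac{1-\alpha}2\le\chi\le1$, we obtain, uniformly over autoencoders,
\begin{equation}\label{eq:stable}
Q^2\ge G(t)-o(1)+\sum_{i=1}^2\frac{z_i-\zeta}{s_i(z_3+\zeta)} .
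\end{equation}

\noindent\textbf{Step 4: Matching the bounds.} For the sequence in the theorem, \eqref{eq:upper} and \eqref{eq:lower} give $\limsup Q\le Q_*$. In particular $y>0$ eventually. Then \eqref{eq:stable} forces $Q\to Q_*$ and $t\to\tau$. It also forces $(z_i-\zeta)/(z_3+\zeta)\to0$ for each $i$ with $r_i>0$. This gives the stated ratio of variances.

If $r_2>0$, then $1-\Al(B)=z_3/(z_2+z_3)\to\tau^2$. If $r=0$, then $0\le1-\Al(B)\le t^2\to0=\tau^2$. Finally, applying \eqref{eq:upper} and \eqref{eq:lower} to minimum-norm autoencoders gives $R_0/m\to Q_*$.
\end{proof}

\section{Proof of Corollary \ref{cor:random}: Random Effects}\label{app:random}

\begin{proof}
Let $\Xi$ have the $N+M+NM$ Gaussian vectors as its columns. Since this number is $o(d)$, all singular values of $\Xi$ tend to $1$ uniformly in probability \cite[Theorem 4.6.1]{Vershynin}. We have $x_{cp}=\Xi x^0_{cp}$, where $x^0_{cp}=(\sigma_1e_c,\sigma_2e_p,e_{cp})$. The centered Gram matrix of $x^0$ is
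\[
(1+M\sigma_1^2)P_1+(1+N\sigma_2^2)P_2+P_3 .
\]
So $x^0$ is balanced up to a global scale, which is irrelevant when $\lambda=0$.

An exact autoencoder $(A,B)$ for $x$ gives the exact autoencoder $(\Xi^+A,B\Xi)$ for $x^0$, with the same latent codes. Conversely, one for $x^0$ gives $(\Xi A,B\Xi^+)$ for $x$. Each map increases the penalty by a factor of at most $1+o(1)$. Thus a minimum-norm autoencoder for $x$ has the same alignment as an autoencoder for $x^0$ whose objective is within $o(NM)$ of optimal. Theorem \ref{thm:law} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:impute}: Generalization of Latent Arithmetic}\label{app:impute}

\begin{proof}
We apply Markov's inequality three times, each with failure probability $\delta/3$.

First, the given autoencoder has expected sample objective at most $J$. So the sample minimum is at most $J'=3J/\delta$. Every minimizer then has $\|B\|_F^2=\sum_j\omega_j\le J'$ and $\frac1n\sum_i\|x_i-f(x_i)\|\le\sqrt{2\lambda J'}$.

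Second, the sample covariance is dominated by $\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^T$, where $\bar x$ is the mean of the whole table. The expected Frobenius distance of this matrix from $\Sigma$ is at most $4\rho^2/\sqrt n$. Lemma \ref{lem:decoder}(b) now gives $\|A\|\le C\Lambda$.

Third, let $\mathcal F$ consist of the functions \eqref{eq:normal} with $\sum_j\omega_j\le J'$ and $\|a'\|\le\rho+2\rho J'$. A minimizer has zero mean residual on the sample, so it agrees on the table with a member of $\mathcal F$. Maurer's inequality \cite{Maurer} states that for $1$-Lipschitz functions $\varphi_i:\RR^d\to\RR$, independent uniform signs $\epsilon_i$, and independent uniform $\xi_i\in\{\pm1\}^d$,
\[
\EE_\epsilon\sup_{f\in\mathcal F}\sum_i\epsilon_i\varphi_i(f(x_i))\le\sqrt2\,\EE_\xi\sup_{f\in\mathcal F}\sum_i\langle\xi_i,f(x_i)\rangle .
\]
We take $\varphi_i(y)=\|x_i-y\|$. The expectation on the right is at most
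\[
(\rho+2\rho J')\sqrt{nd}+J'\,\EE_\xi\sup_{\gamma,\beta,t}\sum_i\langle\xi_i,\gamma\rangle\,\phi(\langle\beta,x_i\rangle+t).
\]
The map $(\gamma,\beta,t/\rho)\mapsto(\gamma\phi(\langle\beta,x_i\rangle+t))_{i\le n}$ is $3\rho\sqrt n$-Lipschitz, and its domain lies in the ball of radius $2$ in $\RR^{2d+1}$. Dudley's entropy bound \cite[Theorem 8.1.3]{Vershynin} therefore bounds the last expectation by $C\rho\sqrt{nd}$. Symmetrization and Markov's inequality give
\[
\sup_{f\in\mathcal F}\Big(\EE\|x_{cp}-f(x_{cp})\|-\frac1n\sum_i\|x_i-f(x_i)\|\Big)\le C\rho J\sqrt{d/n}.
\]
Hence $\EE\|x_{cp}-f(x_{cp})\|\le C\varepsilon$. Combining this with \eqref{eq:arith} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}: The Generative Model}\label{app:gen}

\begin{proof}
We first show that for large $k$, with probability at least $1-\delta/2$ over $V$,
\begin{equation}\label{eq:inputs}
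\begin{gathered}
\rho\le C\sqrt d,\qquad\tr\Gamma\ge d/C,\qquad J\le C\sqrt{kd},\\
\|\Sigma\|\le C(d/k+\log d),\qquad\|\Gamma\|\le C(d/k^2+\log d).
\end{gathered}
\end{equation}
The matrix $W$ changes each bound by a factor depending only on $K$, so we verify them for $W=I$. We turn bounds in expectation over $V$ into bounds in probability by Markov's inequality.

\medskip\noindent\textbf{Radius.} A $d\times k$ matrix of random signs has expected norm $O(\sqrt d+\sqrt k)$ \cite[Theorem 4.4.5]{Vershynin}. So $\|V\|^2\le Cd/k$. As $\psi$ is Lipschitz and $\|z\|^2=k$, we may take $\rho\le C\sqrt d$.

\medskip\noindent\textbf{Fourier coefficients.} Expand $F(z)=\psi(k^{-1/2}\sum_iz_i)=\sum_{S\subset[k]}\hat F(S)z^S$, where $z^S=\prod_{i\in S}z_i$. Then $\sum_S\hat F(S)^2\le C$. By symmetry $\hat F(\{i\})=\mu_k/\sqrt k$. The central limit theorem and uniform integrability give $\mu_k\to\EE[g\psi(g)]\ne0$.

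If $|S|\ge2$, averaging first over two coordinates in $S$ gives
\[
|\hat F(S)|\le\tfrac14\EE\big|\psi(t+2/\sqrt k)-2\psi(t)+\psi(t-2/\sqrt k)\big|,
\]
where $t$ is $k^{-1/2}$ times the sum of the other coordinates. The second difference is $O(k^{-1/2})$. It vanishes unless $t$ is within $2/\sqrt k$ of a kink, which has probability $O(k^{-1/2})$. Thus $|\hat F(S)|\le C/k$.

\medskip\noindent\textbf{Covariances.} Write the rows of $V$ as $s_j/\sqrt k$ with $s_j\in\{\pm1\}^k$. The $j$th coordinate of $x$ is $\sum_S\hat F(S)s_j^Sz^S$. Its interaction part is the sum over the family $\mathcal I$ of sets that meet both halves of $[k]$. So $\Gamma$ is the Gram matrix of the independent vectors $y_j=(\hat F(S)s_j^S)_{S\in\mathcal I}$. These satisfy $\|y_j\|\le C$, and $\EE_V[y_jy_j^T]$ is diagonal with entries at most $C/k^2$.

Rudelson's inequality \cite{Rudelson} states that for $d\ge2$ fixed vectors in any Euclidean space and independent uniform signs $\epsilon_j$,
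\[
\EE_\epsilon\Big\|\sum_j\epsilon_jy_jy_j^T\Big\|\le C\sqrt{\log d}\,\max_j\|y_j\|\,\Big\|\sum_jy_jy_j^T\Big\|^{1/2}.
\]
Since $\|\Gamma\|=\|\sum_jy_jy_j^T\|$, symmetrization gives $\EE_V\|\Gamma\|\le Cd/k^2+C\sqrt{\log d\;\EE_V\|\Gamma\|}$. This proves the bound on $\|\Gamma\|$. The same argument with all nonempty $S$, for which $\hat F(S)^2\le C/k$, proves the bound on $\|\Sigma\|$.

By Lemma \ref{lem:table}, for every $V$,
\[
4\tr\Gamma/d=\EE\big[\psi(t_1+t_2)-\psi(t_1+t_2')-\psi(t_1'+t_2)+\psi(t_1'+t_2')\big]^2,
\]
where the four variables are independent sums of $k/2$ signs, divided by $\sqrt k$. They converge in law to independent Gaussians, so the limit inferior is at least the corresponding Gaussian expectation. That expectation is positive, because a continuous $\psi$ for which the bracket vanishes identically is affine. Hence $\tr\Gamma\ge d/C$.

\medskip\noindent\textbf{An autoencoder of low cost.} Define the affine map
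\[
\hat z(x)=\frac k{d\mu_k}V^T\big(x-\hat F(\emptyset)\mathbf1\big).
\]
For fixed $z$, the vector $\hat z(\psi(Vz))$ is the average of the $d$ independent vectors $\frac{\sqrt k}{\mu_k}s_j\big(F(s_j\odot z)-\hat F(\emptyset)\big)$, where $\odot$ is the entrywise product. Each has mean $z$ and expected squared norm at most $Ck^2$. Averaging over $z$ and applying Markov's inequality gives $\EE\|\hat z-z\|^2\le Ck^2/d$.

Therefore $f_0(x)=\psi(V\hat z(x))$ has mean squared error at most $C\|V\|^2k^2/d\le Ck$. On a bounded interval, $\psi$ is a constant plus a combination of $\ell$ units: one per kink and one affine unit. So $f_0$ can be implemented at width $\ell d$, with
\[
\|A\|_F^2\le Cd,\qquad\|B\|_F^2\le C\frac{k^2}{d^2}\|V\|^2\|V\|_F^2\le Ck .
\]
After rescaling, its objective is at most $C(k+\sqrt{kd})$. This completes the proof of \eqref{eq:inputs}.

\medskip\noindent\textbf{Conclusion.} Apply Theorem \ref{thm:impute} with failure probability $\delta/2$. Since $k\log d\le d\le h$ and $k\le\sqrt n$, we have $\Lambda\le C$. Substituting \eqref{eq:inputs} gives the error bound in part 1, and also $\varepsilon=o(\sqrt d)$.

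For the alignment, Lemma \ref{lem:table} gives $\EE\|q\|\ge\EE\|q\|^2/(2\rho)\ge\tr\Gamma/\rho\ge\sqrt d/C$. The triangle inequality gives
\[
\|A\|\,\EE\|Bq\|\ge\EE\|q\|-2\,\EE\|x_{cp}-f(x_{cp})\|.
\]
Thus $\EE\|Bq\|^2\ge d/C$ for large $k$, and $1-\Al(B)\le CJ\|\Gamma\|/d=o(1)$. Part 2 follows from Lemma \ref{lem:table}, since $\tr\Gamma\ge d/C$ and $\rho\le C\sqrt d$.
\end{proof}

\end{document}
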